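# Nonlinear Semantic Sources from Infinitely Wide Random Networks: A Converse and Regions of Exact Rate-Distortion Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semantic source consists of an observation, seen by the encoder, and a state that must be inferred from it, with a distortion constraint on each. For a Gaussian observation and quadratic distortions, its rate-distortion function is known when the state is linear. We study nonlinear states. The observation is white Gaussian of dimension $m$. The state consists of $l$ outputs of an infinitely wide random neural network with kernel $\kappa$, applied to the normalized observation, and $l/m\to\alpha$. For every kernel and all distortions, we prove that the rate per dimension is asymptotically at least the nonincreasing convex envelope of an elementary formula. If $\kappa$ has radius of convergence greater than one, the formula is the exact limit when the observation distortion is below a positive dimension-free threshold and the ratio of the two distortions lies in an explicit range. For entire kernels and sufficiently large fixed $\alpha$, the envelope is exact at all rates above a constant. If such a kernel also has no linear term, the rate-distortion function under the state constraint alone is determined at every distortion.

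## I. Introduction

Liu, Shao, Zhang and Poor [1] model a semantic source as a pair $(S,X)$. The encoder sees only the extrinsic observation $X$. The decoder reproduces the intrinsic state $S$ within distortion $D_s$, and $X$ within distortion $D_o$. For Gaussian $X$, linear $S$ and quadratic distortions, they reduce the rate-distortion function to a log-determinant program.

In the applications that motivate this model, such as video coding for machines, the state is computed by a neural network. The authors of [1] single out nonlinear maps as the case in which an analytical solution will generally be extremely difficult. The error covariance of $X$ no longer determines the state distortion, so the reduction to Gaussian reproductions is lost.

We treat this problem for infinitely wide random networks of any fixed depth, with a number of outputs proportional to the input dimension. Let $\kappa$ be the kernel of the network, let $\alpha$ be the number of outputs per input, and put $v=1-\kappa(1-D_o)$. In the regions specified below, the limiting rate per dimension for $D_s\le v$ is

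$$
\frac12\log\frac1{D_o}+\frac\alpha2\Big(\frac{D_s}{v}-1-\log\frac{D_s}{v}\Big). \tag{1}
$$

The first term is the cost of the observation alone. The second is the additional cost of the state, and the network enters it only through the number $v$.

The contributions are as follows.

- We prove a converse for every kernel, every $\alpha$ and all distortions (Theorem 1).
- For analytic kernels and every $\alpha$, we prove that (1) is exact below a positive threshold on $D_o$, provided $D_s/v$ exceeds $(1-1/\alpha)_+$ by a fixed margin. For entire kernels it is also exact near the whole curve $D_s=v$, $0<D_o<1$ (Theorem 2).
- For entire kernels and large fixed $\alpha$, we prove that the converse is tight at all rates above a constant. If the kernel also has no linear term, we obtain the whole rate-distortion curve under the state constraint alone (Theorem 3).

The thresholds in these results do not depend on the dimension, but we do not compute them. Section II gives the model and Section III the converse. Sections IV and V give the exact results, and Section VI concludes. Proofs are in the appendices.

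### A. Related Works

General optimality conditions for semantic sources appear in [2]. Recent Gaussian extensions, including strategic [3] and multitask [4] formulations, keep the state linear. We know of no earlier closed-form solution for a nonlinear state of a Gaussian observation with both constraints active.

The closest general result is that of Linder and Zamir [5]. They treat locally quadratic distortions in fixed dimension as the distortion tends to zero, and in that limit only the derivative of the map matters. Our formula holds at fixed positive distortion and depends on the nonlinearity beyond first order. In this respect it resembles Gray's exact results below a critical distortion [6].

Kipnis and Reeves [7] analyze estimation from spherical codes that ignore the task. Exact solutions for particular nonlinear problems include the sawbridge process [8] and matrix multiplication with separate encoders [9]. Time sharing appears in the latter, as it does in Section V. The random maps used here were studied as channel encoders, by the replica method, in [10], [11].

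Our proofs borrow several ideas. Using many nearly orthogonal samples on a spherical band is due to Subag [12]. Making a posterior covariance small by a weak Gaussian observation follows Eldan [13] and El Alaoui and Montanari [14]. Identity (18) is a weighted integral formula of Berndtsson–Andersson type [15]. Lemma 4 uses the kind of integration-by-parts contraction familiar from matrix models [16]. Barvinok [17] proves nonvanishing of Gaussian integrals under different hypotheses.

## II. System Model and Problem Formulation

A *kernel* is a series $\kappa(q)=\sum_{p\ge1}\kappa_pq^p$ with $\kappa_p\ge0$ and $\kappa(1)=1$. We call it *analytic* if its radius of convergence exceeds one, and *entire* if that radius is infinite. Define $F=(F_1,\dots,F_l)$ by

$$
F_i(z)=\frac1{\sqrt m}\sum_{p\ge1}\sqrt{\kappa_p}\,\langle A_{i,p},z^{\otimes p}\rangle , \tag{2}
$$

where all entries of the tensors $A_{i,p}$ are independent standard Gaussians. The coordinates of $F$ are independent Gaussian processes with covariance $\kappa(z\cdot z')/m$. The series converges in $L^2(\sigma)$, where $\sigma$ is the uniform law on the unit sphere of $\mathbb R^m$. For analytic kernels it also converges on a complex ball of radius greater than one.

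Up to an additive constant and a scale factor, (2) is the law on the sphere of a fully connected network with Gaussian weights and infinitely wide hidden layers [18], [19]. Polynomial and sinusoidal activations give entire kernels, and the error function gives an analytic kernel. ReLU kernels are not analytic, so only Theorem 1 applies to them.

The map $F$ is drawn once and is known to the encoder and the decoder. Given $F$, the source is memoryless, with

$$
X\sim\mathcal N(0,\mathbf I_m),\qquad \Theta=X/|X|,\qquad S=\sqrt m\,F(\Theta).
$$

The distortion measures are $d_s=|s-\hat s|^2/l$ and $d_o=|x-\hat x|^2/m$. Adding independent centered noise to $S$, as in [1], only shifts $D_s$. By [1, Theorem 1], the semantic rate-distortion function in nats per dimension is

$$
R_m(D_s,D_o)=\frac1m\inf\big\{I(X;\hat S,\hat X):\ \mathbb Ed_s\le D_s,\ \mathbb Ed_o\le D_o\big\}.
$$

We take $D_s,D_o>0$, and write $D_o=\infty$ when the observation constraint is absent.

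Throughout, $m\to\infty$ and $l/m\to\alpha\in(0,\infty)$. We call $\alpha$ the *load*. Limits and $o(1)$ terms are in probability over $F$, and "w.h.p." means with probability tending to one.

For $\lambda,\mu\ge0$, let $L_m(\lambda,\mu)$ be the infimum of $R_m+\frac\lambda2D_o+\frac{l\mu}{2m}D_s$ over $(D_s,D_o)$. Since $X/\sqrt m-\Theta\to0$ in mean square,

$$
L_m(\lambda,\mu)=\inf_T\Big\{\frac{I(\Theta;T)}m+\frac\lambda2\,\mathbb E\operatorname{Var}(\Theta|T)+\frac\mu2\,\mathbb E\operatorname{Var}(F(\Theta)|T)\Big\}+o(1). \tag{3}
$$

Here $\operatorname{Var}$ denotes the trace of the covariance matrix.

## III. A Converse for Every Kernel

Let $\psi(y)=y-1-\log y$ for $y\le1$, and $\psi(y)=0$ for $y\ge1$. For $0<V\le1$, define

$$
v(V)=1-\kappa(1-V),\qquad r(D,V)=\frac12\log\frac1V+\frac\alpha2\,\psi\Big(\frac D{v(V)}\Big). \tag{4}
$$

The minimum of $r(D,V)+\alpha\mu D/2$ over $D$ is attained at $D=v/(1+\mu v)$, and equals

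$$
\ell(V,\mu)=\frac12\log\frac1V+\frac\alpha2\log\big(1+\mu v(V)\big).
$$

Set

$$
L(\lambda,\mu)=\min_{0<V\le1}\Big\{\ell(V,\mu)+\frac{\lambda V}2\Big\}, \tag{5}
$$

$$
R_\kappa(D_s,D_o)=\max_{\lambda,\mu\ge0}\Big\{L(\lambda,\mu)-\frac\lambda2D_o-\frac{\alpha\mu}2D_s\Big\}, \tag{6}
$$

with $\lambda=0$ when $D_o=\infty$. Thus $R_\kappa$ is the largest convex function below $r$ that is nonincreasing in both arguments.

**Theorem 1.** *For every kernel, every load and all $D_s,D_o>0$,*

$$
R_m(D_s,D_o)\ge R_\kappa(D_s,D_o)-o(1).
$$

*Proof:* See Appendix B. □

The difficulty is that the encoder knows $F$, and may place its cells where $F$ is atypical. We first reveal $o(m)$ nats to the decoder, after which independent samples from the posterior have nearly orthogonal errors. The increments of $F$ from the posterior mean to $k$ such samples are nearly independent. An atypical cell therefore has probability $e^{-\Omega(km)}$, and for large $k$ this outweighs the number of possible cell centers.

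## IV. Exact Characterization at Any Load

**Theorem 2.** *Fix a kernel $\kappa$, a load $\alpha$ and $\eta\in(0,1)$. There is $\delta=\delta(\kappa,\alpha,\eta)>0$ such that*

$$
R_m(D_s,D_o)\to r(D_s,D_o)
$$

*in each of the following cases:*

*(a) $\kappa$ is analytic, $D_o\le\delta$, and $D_s/v(D_o)\ge(1-1/\alpha)_++\eta$;*

*(b) $\kappa$ is entire, $D_o\le1-\eta$, and $D_s/v(D_o)\ge1-\delta$.*

*The limit is attained by reproductions of the form*

$$
\hat X=\sqrt m\,T,\qquad \hat S=\sqrt m\,F(T),\qquad |T|\le1. \tag{7}
$$

*Proof:* See Appendix D. □

As $D_o\to0$, the range $(1-1/\alpha)_+<D_s/v<1$ is exactly where $r$ is strictly decreasing in both arguments. Up to the margin $\eta$, part (a) thus covers the whole high-resolution trade-off between the two distortions.

The additional rate is $\alpha$ times the divergence of $\mathcal N(0,D_s)$ from $\mathcal N(0,v)$. Near $D_s=v$ it is about $\frac\alpha4(1-D_s/v)^2$, so a first-order improvement of the state costs only second-order rate. This agrees with the insensitivity to $D_s$ observed numerically for a linear state in [1].

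By (7), the two-stage decoder $X\leftrightarrow\hat X\leftrightarrow\hat S$ of [1] remains asymptotically optimal. Its second stage evaluates the series (2) inside the unit ball.

All our achievability results come from one construction. Call $(V,\mu)$ *attainable* if, for every $\eta>0$, there is w.h.p. a test channel with $|T|\le1$ and

$$
\mathbb E|\Theta-T|^2\le V+\eta,\qquad \frac{I(\Theta;T)}m+\frac\mu2\,\mathbb E|F(\Theta)-F(T)|^2\le\ell(V,\mu)+\eta. \tag{8}
$$

**Proposition 1.** *Let $K\ge2$, $V>0$, $\mu\ge0$ and $c=\mu V\kappa'(1)$. The pair $(V,\mu)$ is attainable in each of the following cases:*

*(i) $\kappa$ is analytic, $c\le K$, $\alpha c/(1+c)\le1-1/K$, and $V$ is below a positive threshold depending only on $(\kappa,\alpha,K)$;*

*(ii) $\kappa$ is entire, $V\le1-1/K$, and $\mu V(1+\sqrt\alpha)$ is below a positive threshold depending only on $(\kappa,K)$.*

*Proof:* See Appendix C. □

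The converse suggests the posterior given $T=t$. It should lie near the section $x\cdot t=|t|^2=1-V$ of the sphere, with density proportional to $\exp(-\frac{m\mu}2|F(x)-F(t)|^2)$. The main task is to find a law of $T$ under which these posteriors average to $\sigma$, up to subexponential factors. We obtain that law by integrating over imaginary noise, and then prove that the resulting density is positive.

### A. Case Study: Linear and Quadratic States

For $\kappa(q)=q$ we have $F(z)=\mathbf Hz$, with $\mathbf H$ a Gaussian matrix. When the minimizer in (5) is interior, the formula of Verdú and Shamai [20] gives

$$
2L(\lambda,\mu)=1+\lim\frac1m\log\det(\lambda\mathbf I+\mu\mathbf H^T\mathbf H).
$$

This is the value of the weighted reverse water-filling solution of [1] when every component receives positive rate. The true value is larger when a positive fraction of the components receives none. Some restriction on the distortions in Theorem 2 is therefore necessary.

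For $\kappa(q)=q^2$, the state consists of $l$ random quadratic forms. It is uncorrelated with $X$, so the covariance bound of [1, Corollary 4] gives nothing below the variance of $S$. Theorem 2 gives (1) with $v=2D_o-D_o^2$.

## V. Large Loads

When the load is large but fixed, no condition on the ratio of the distortions is needed.

**Theorem 3.** *Let $\kappa$ be entire. There are finite $\alpha_0$ and $R_0$, depending only on $\kappa$, such that the following hold for every $\alpha\ge\alpha_0$.*

*(a) $R_m(D_s,D_o)\to R_\kappa(D_s,D_o)$ whenever $R_\kappa(D_s,D_o)>R_0$.*

*(b) If $\kappa_1=0$, then for every $D_s\in(0,1]$,*

$$
R_m(D_s,\infty)\to\max_{\mu\ge0}\Big[\min\Big\{\frac{\alpha\mu}2,\ \min_{0<V\le1/2}\ell(V,\mu)\Big\}-\frac{\alpha\mu}2D_s\Big]. \tag{9}
$$

*Proof:* See Appendix D. □

The right side of (9) is the lower convex envelope of the curve $D_s\mapsto\min_{V\le1/2}r(D_s,V)$ and the zero-rate point $D_s=1$. At low rates, an optimal code ignores some source symbols and describes the others with normalized observation error at most $1/2$. Part (b) applies, for example, to random quadratic forms.

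## VI. Conclusion

For a white Gaussian observation and a state computed by an infinitely wide random network, we have proved a converse at all distortions and matched it in the regions given by Theorems 2 and 3. Several questions remain open. We have not found the boundary of the region where the converse is tight, or the two-constraint solution beyond it. Achievability for ReLU kernels is also open, as are the cases of colored observations and finite hidden widths.

## Appendix A: Preliminaries

For complex vectors, $z\cdot z'=\sum_jz_jz'_j$ and $z^2=z\cdot z$ involve no conjugation, while $|z|$ is the Hermitian norm. Constants $C$ never depend on $m$. The function $v$ is increasing and concave, and satisfies

$$
V\le v(V)\le\kappa'(1)V,\qquad Vv'(V)\le v(V).
$$

We use two standard concentration facts [21].

- **(G)** If two sets of coefficient arrays $(A_{i,p})$ are at Euclidean distance $d$, the product of their probabilities is at most $e^{-d^2/4}$. Consequently, suppose a function is $a$-Lipschitz on an event of probability at least $1/2$. Conditionally on that event, it deviates from its conditional mean by more than $\eta+Ca$ with probability at most $Ce^{-\eta^2/(Ca^2)}$.
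- **(S)** If $f$ is $1$-Lipschitz on the sphere and has mean zero, then $\int e^{mf^2/C}d\sigma\le C$.

**Lemma 1.** *Suppose $\rho_0^2$ is less than the radius of convergence of $\kappa$. W.h.p., for all $z,z'\in\mathbb C^m$ of norm at most $\rho_0$,*

$$
\Big|F(z)\cdot F(z')-\frac lm\kappa(z\cdot z')\Big|\le C(\kappa,\rho_0)(1+\sqrt\alpha). \tag{10}
$$

*Proof:* Put $n=p+p'$, and consider the $n$-linear form

$$
\frac1m\sum_i\big(A_{i,p}\otimes A_{i,p'}-\mathbb E[A_{i,p}\otimes A_{i,p'}]\big).
$$

By Bernstein's inequality, its modulus at fixed unit vectors exceeds $C(\sqrt{\alpha u}+u)$ with probability at most $4e^{-mu}$. Its norm is at most twice its maximum on a product of $1/(2n)$-nets, which has at most $(5n)^{2mn}$ points. Taking $u=Cn^2$ bounds the norm by $C(1+\sqrt\alpha)n^2$, except with probability $4e^{-mn}$. Now sum over $p,p'$ with weights $\sqrt{\kappa_p\kappa_{p'}}\rho_0^n$. □

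Let $\mathcal K$ denote the event (10), for some $\rho_0>1$. It is invariant under orthogonal transformations of the input. Taking $z'=\bar z$ shows that $|F|\le C$ on $\mathcal K$. Cauchy's estimates then bound each derivative of $F$ in operator norm on smaller balls.

## Appendix B: Proof of Theorem 1

**Lemma 2.** *Let $\kappa$ be analytic, $\mu\ge0$ and $\eta>0$. W.h.p., every law $\nu$ on the sphere with $\|\operatorname{Cov}(\nu)\|_F\le m^{-1/8}$ satisfies*

$$
\frac{\mathsf{KL}(\nu\|\sigma)}m+\frac\mu2\operatorname{Var}_\nu F\ \ge\ \frac12\log\frac1{V+\eta}+\frac\alpha2\log\big(1+\mu v(V)\big)+\frac{|b|^2}2-\eta. \tag{11}
$$

*Here $t=\int x\,d\nu$, $V=1-|t|^2$ and $b=\int F\,d\nu-F(t)$.*

*Proof:* Fix a large integer $k$. For $|t|\le1$, let $\mathcal B_t$ be the set of $k$-tuples $(x^1,\dots,x^k)$ of unit vectors for which every $x^a\cdot t$ and every $x^a\cdot x^{a'}$ with $a\ne a'$ is within $k^{-2}$ of $|t|^2$. For $g$ in a fixed ball of $\mathbb R^l$, put

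$$
H_{t,g}(x)=\frac\mu2|F(x)-F(t)|^2-g\cdot(F(x)-F(t)),\qquad Z(t,g)=\int_{\mathcal B_t}e^{-m\sum_aH_{t,g}(x^a)}d\sigma^{\otimes k}.
$$

For a fixed tuple in $\mathcal B_t$, the vector $\sqrt m\,(F_i(x^a)-F_i(t))_{a\le k}$ is centered Gaussian. Its covariance $\Sigma$ satisfies $\|\Sigma-v\mathbf I\|=O(1/k)$, where $v=v(V)$ and $V=1-|t|^2$. The expectation of the integrand is

$$
\det(\mathbf I+\mu\Sigma)^{-l/2}\exp\Big(\frac m2|g|^2\,\mathbf 1^T\Sigma(\mathbf I+\mu\Sigma)^{-1}\mathbf 1\Big).
$$

Each $x^a$ satisfies $|x^a-t|^2\le V+2k^{-2}$, and this cap has measure at most $(V+2k^{-2})^{(m-1)/2}$. Also $v/(1+\mu v)\le1/(1+\mu)$.

Take a net of pairs $(t,g)$ with mesh $k^{-2}/10$. It has at most $e^{Cm\log k}$ points. For large $k$, Markov's inequality shows that w.h.p. $Z\le e^{m\sqrt k}\,\mathbb EZ$ on the whole net. Hence, on the net,

$$
-\frac{\log Z(t,g)}{km}\ge\frac12\log\frac1{V+2k^{-2}}+\frac\alpha2\log(1+\mu v)-\frac{|g|^2}{2(1+\mu)}-O(k^{-1/2}). \tag{12}
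$$

Given $\nu$, choose a net point $(t',g')$ nearest to $(t,(1+\mu)b)$; note that $b$ is bounded on $\mathcal K$. Chebyshev's inequality gives $\pi:=\nu^{\otimes k}(\mathcal B_{t'})=1-o(1)$, uniformly in $\nu$. Let $\tilde\nu$ be $\nu^{\otimes k}$ conditioned on $\mathcal B_{t'}$. Then

$$
k\,\mathsf{KL}(\nu\|\sigma)\ge\pi\,\mathsf{KL}(\tilde\nu\|\sigma^{\otimes k})-\log2,
$$

$$
\mathsf{KL}(\tilde\nu\|\sigma^{\otimes k})+m\int\sum_aH_{t',g'}(x^a)\,d\tilde\nu\ge-\log Z(t',g').
$$

On $\mathcal K$, the function $H$ is bounded and Lipschitz in $(t,g)$. Moreover

$$
\int H_{t,(1+\mu)b}\,d\nu=\frac\mu2\operatorname{Var}_\nu F-\Big(1+\frac\mu2\Big)|b|^2.
$$

Combining these relations with (12) and taking $k$ large gives (11). □

Suppose first that $\kappa$ is analytic. Given $T$ in (3), let $Y_\gamma=\sqrt\gamma\,\Theta+N$, with $N$ an independent standard Gaussian vector. The standard identity for this channel [13], [14] is

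$$
\frac d{d\gamma}\mathbb E\operatorname{Var}(\Theta|T,Y_\gamma)=-\mathbb E\|\operatorname{Cov}(\Theta|T,Y_\gamma)\|_F^2 .
$$

Since $\operatorname{Var}\Theta=1$, some $\gamma\le\sqrt m$ has $\mathbb E\|\operatorname{Cov}(\Theta|T,Y_\gamma)\|_F^2\le m^{-1/2}$.

Replace $T$ by $(T,Y_\gamma)$. This adds at most $\gamma/2=o(m)$ to the mutual information and increases neither variance in (3). The posterior $\nu$ now satisfies the hypothesis of Lemma 2, except with probability $m^{-1/4}$.

The objective in (3) is the average over $\nu$ of $\lambda V/2$ plus the left side of (11). Exceptional posteriors contribute a nonnegative amount. Letting $\eta\to0$ gives $L_m\ge L-o(1)$, and (6) gives the theorem.

For a general kernel, truncate (2) at degree $P$ and renormalize, obtaining $F^{(P)}$. Then $\int|F-F^{(P)}|^2d\sigma$ converges to a constant that tends to zero as $P\to\infty$. The objective in (3) therefore changes by an arbitrarily small amount, uniformly in $T$. The truncated kernels converge uniformly on $[0,1]$, so (5) converges as well. □

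## Appendix C: Proof of Proposition 1

Put $q=1-V$ and $v=v(V)$, and define

$$
e(x,t)=\exp\Big(-\frac{m\mu}2|F(x)-F(t)|^2\Big).
$$

### A. The Volume of Every Cell

Let $\vartheta=\mu v/(1+\mu v)$, so that $\vartheta\le c/(1+c)$. In both cases of the proposition we have $\alpha\vartheta^2<1$, once the threshold is small enough.

**Lemma 3.** *Let $\kappa$ be analytic, $0<V<1$ and $\alpha\vartheta^2<1$. There is $C$ such that, for each small $\eta>0$, w.h.p. every $t$ with $|t^2-q|\le\eta$ satisfies*

$$
\int_{|x\cdot t-q|\le\eta}e(x,t)\,d\sigma(x)\ge e^{-m(\ell(V,\mu)+C\eta)}.
$$

*Proof:* First fix $t$ with $t^2=q$. Let $Z$ be the average of $e(t+\sqrt V n,t)$ over unit vectors $n\perp t$. Then $\mathbb EZ=(1+\mu v)^{-l/2}$.

For $n\cdot n'=s$, the corresponding increments of $F_i$ have correlation $(\kappa(q+Vs)-\kappa(q))/v$, which is at most $|s|$ in absolute value. The pair therefore contributes to $\mathbb EZ^2/(\mathbb EZ)^2$ at most

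$$
(1-\vartheta^2s^2)^{-l/2}\le(1-s^2)^{-\vartheta^2l/2}.
$$

The density of $s$ is at most $C\sqrt m\,(1-s^2)^{(m-4)/2}$. Hence $\mathbb EZ^2\le C(\mathbb EZ)^2$. For fixed $k$, the pairs with $|s|>1/k$ contribute an exponentially small fraction of $(\mathbb EZ)^2$.

Let $Z_k\le Z^k$ be the $k$-fold integral restricted to pairwise $|s|\le1/k$. By the Paley–Zygmund and Markov inequalities, $Z_k\ge\frac12(\mathbb EZ/2)^k$ with probability bounded away from zero.

For each tuple in this restricted set, the increments of $F$ have joint covariance of norm at most $2/m$. Thus $(km)^{-1}\log Z_k$ is $C/\sqrt{km}$-Lipschitz in the coefficients on $\mathcal K$. By (G),

$$
\mathbb P\big(\mathcal K,\ Z<e^{-m\eta}\,\mathbb EZ\big)\le Ce^{-km\eta^2/C}.
$$

For large $k$, this permits a union bound over an $\eta$-net of $\{t^2=q\}$.

Finally, $F$ is Lipschitz on $\mathcal K$. Moving $t$ or the section by $O(\eta)$ therefore changes the average by a factor $e^{O(m\eta)}$. The band in the statement has measure at least $V^{m/2}e^{-Cm\eta}$, which completes the proof. □

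### B. Complex Perturbations of Gaussian Integrals

Fix $K_1\ge1$ and $\rho\ge3\sqrt{K_1}$. Let $\Omega$ be the ball of radius $\rho$ in $\mathbb R^m$, or the product of two such balls, and let $n\in\{m,2m\}$ be its dimension. Let $\Gamma$ be a real symmetric $n\times n$ matrix with spectrum in $[1/K_1,K_1]$. For $U$ holomorphic on $\{z\in\mathbb C^n:|z|<8\rho\}$, write $\|U\|$ for its supremum norm there, and put

$$
Z(U)=\int_\Omega e^{m(U(z)-z\cdot\Gamma z/2)}dz .
$$

**Lemma 4.** *There are $\varepsilon_0>0$ and $C$, depending only on $(K_1,\rho)$, such that for large $m$ we have $Z(U)\ne0$ whenever $\|U\|\le4\varepsilon_0$. Moreover, the first three derivatives of*

$$
\Lambda(U)=\frac1m\log\frac{Z(U)}{Z(0)}
$$

*have multilinear norms at most $C$ on $\|U\|\le\varepsilon_0$.*

*Proof:* Substitute $z'=\sqrt{m/n}\,\Gamma^{1/2}z$ and absorb the factor $m/n$ into $U$. Up to a positive constant, the integral becomes $\int e^{nU}d\gamma$ with $\gamma=\mathcal N(0,\mathbf I/n)$. Its domain contains the real ball of radius $2$, and $|U|\le\varepsilon:=4\varepsilon_0$ on the complex ball of radius $16$.

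For a homogeneous polynomial $f$, let $[f]$ be its supremum on the complex unit ball. For $f=\sum_df_d$ with $f_d$ homogeneous of degree $d$, define the submultiplicative norm $N(f)=\sum_d8^d[f_d]$. Since $[U_d]\le\varepsilon16^{-d}$, we have $N(U)\le2\varepsilon$.

For $f$ homogeneous of degree $d\ge1$ and $|z|\le1$, we claim that

$$
|\nabla f(z)|\le3d\,[f],\qquad\text{and}\qquad \tfrac1n|\Delta f(z)|\le15d\,[f]\ \text{ if } d\le n. \tag{13}
$$

The first bound is Cauchy's estimate at radius $1/d$. For the second, choose a real orthonormal basis with $n-2$ vectors orthogonal to $\operatorname{Re}z$ and $\operatorname{Im}z$. In these directions, Cauchy's estimate at radius $d^{-1/2}$ bounds the second derivative by $2\sqrt e\,d[f]$. In the other two directions, radius $1/d$ gives $2ed^2[f]$. Summing proves (13).

Let $\mathcal I(f)=\int_{|z|\le2}fe^{nU}d\gamma$, and let $M<\infty$ be the norm of this functional with respect to $N$. Take $f$ homogeneous of degree $d$, with $N(f)=1$. If $1\le d\le n$, write $f=z\cdot\nabla f/d$ and integrate by parts:

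$$
\mathcal I(f)=\mathcal I\Big(\frac{\Delta f}{nd}+\frac{\nabla f\cdot\nabla U}d\Big)+\text{boundary term}.
$$

By (13), the argument on the right has norm at most $15/64+\varepsilon\le1/2$. The boundary term is at most $C\sqrt n\,e^{n\varepsilon-n(3/2-\log2)}\le e^{-n/2}$. If $d>n$, then $|\mathcal I(f)|\le4^{-n}e^{n\varepsilon}\le e^{-n/2}$ directly. Therefore

$$
M\le\max\{|\mathcal I(1)|,\ M/2+e^{-n/2}\}.
$$

On the other hand, $\frac12\le\mathcal I(e^{-nU})\le Me^{2n\varepsilon}$. For small $\varepsilon$, it follows that $|\mathcal I(1)|\ge M\ge\frac12e^{-2n\varepsilon}$. The rest of the domain contributes at most $e^{-n/2}$, so $Z(U)\ne0$.

Thus $\Lambda$ is holomorphic, with $\Lambda(0)=0$ and $\operatorname{Re}\Lambda(U)\le\|U\|$. The Borel–Carathéodory inequality on complex lines bounds $|\Lambda|$ on $\|U\|\le2\varepsilon_0$. Cauchy's estimates then bound its derivatives. □

Write $\langle f\rangle$ for the normalized average of $f$ under the complex weight defining $Z(U)$. Then

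$$
\langle f\rangle=\Lambda'[f],\qquad \langle f_1f_2\rangle=\langle f_1\rangle\langle f_2\rangle+\tfrac1m\Lambda''[f_1,f_2]. \tag{14}
$$

Differentiating once more gives

$$
\Lambda''[f,f_1f_2]=\langle f_1\rangle\Lambda''[f,f_2]+\langle f_2\rangle\Lambda''[f,f_1]+\tfrac1m\Lambda'''[f,f_1,f_2]. \tag{15}
$$

### C. Construction of the Test Channel

For a unit vector $x$ and $\xi,\omega\in\mathbb C^m$, put

$$
h=\sqrt{V/q},\qquad \zeta=\xi+\mathrm i\omega,\qquad y=x+h\xi,\qquad t=qy,\qquad u=x+h\zeta=y+\mathrm ih\omega.
$$

For $\beta\in\mathbb R^2$, define

$$
\Phi_\beta(z,y)=\frac{a+\beta_2}{2h^2}(z-y)^2+\frac{\beta_1}hz\cdot y+\frac\mu2\Big[(F(z)-F(qy))^2-\phi(z,qy)\Big].
$$

The number $a$, the function $\phi$ and a matrix $\Gamma_x$ are chosen as follows.

- In case (i), $a=1-\alpha c/(1+c)$, $\phi=0$, and $\Gamma_x=a\mathbf I+\mu V\,\nabla F(x)^T\nabla F(x)$.
- In case (ii), $a=1$, $\phi(z,t)=\frac lm[\kappa(z^2)+\kappa(t^2)-2\kappa(z\cdot t)]$, and $\Gamma_x=\mathbf I$.

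Set

$$
G_\beta=\Phi_\beta(u,y)-\Phi_\beta(x,y)=G_0+\beta_1\,\zeta\cdot y-\frac{\beta_2}2(\xi^2+\omega^2).
$$

On $\mathcal K$ there is a constant $K_1$ such that $h\le K_1$ and every $\Gamma_x$ has spectrum in $[1/K_1,K_1]$. Given any radius $\rho_1$ and any $\varepsilon>0$, we can choose $\rho_0$ and the threshold in the proposition so that, on $\mathcal K$,

$$
\big|G_0+\tfrac12\xi\cdot\Gamma_x\xi+\tfrac12\omega\cdot\Gamma_x\omega\big|\le\varepsilon\qquad\text{for }|(\xi,\omega)|\le\rho_1. \tag{16}
$$

To see this, note that $u-t=\mathrm ih\omega+Vy$ and $x-t=-h\xi+Vy$ are $O(\sqrt V)$. In case (i), Taylor expansion of $F$ at $x$ gives an error $O(\mu V^{3/2})=O(\sqrt V)$. In case (ii), the function $(F(z)-F(t))^2-\phi(z,t)$ is $O(1+\sqrt\alpha)$ by Lemma 1, and it vanishes to second order at $z=t$. The error is therefore $O(\mu V(1+\sqrt\alpha))$.

The same estimates bound $G_0$ for $x$ in a fixed complex neighborhood of the sphere. Hence $G_0$ is Lipschitz in $x$, with a constant independent of $\varepsilon$.

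We also have

$$
\int\frac1m\operatorname{tr}\Gamma_x^{-1}\,d\sigma(x)\to1. \tag{17}
$$

This is trivial in case (ii). In case (i), $\nabla F(x)$ restricted to $x^\perp$ has independent $\mathcal N(0,\kappa'(1)/m)$ entries. By the Marchenko–Pastur law [22], the bounded integrand tends to the positive solution $g$ of $1/g=a+\alpha c/(1+cg)$. That solution is $g=1$.

The constants are chosen in the following order. Take $\rho\ge3\sqrt{K_1}$ with $2e^2K_1\rho^2e^{-\rho^2/(2K_1)}<1$, and let $\Omega=\{(\xi,\omega)\in\mathbb R^{2m}:|\xi|,|\omega|\le\rho\}$. Define

$$
W=(x\cdot\xi,\ \xi^2,\ \omega^2,\ x\cdot\zeta,\ \zeta^2).
$$

Choose $P$ so that $|W|\le P/2$ on the complex ball of radius $8\rho$, and $|\langle W\rangle|\le P/2$ for every average in Lemma 4 with $\|U\|\le\varepsilon_0$. Then take $\rho_1$ large and $\varepsilon$ small, and restrict to $|\beta|\le\sqrt\varepsilon$.

In Steps 1–4, the constants $C$ and those in $O(\cdot)$ depend only on $(\kappa,K)$ and, in case (i), on $\alpha$. Constants $C'$ and the $o(1)$ terms may depend on all fixed parameters, but are uniform in $x$ and $\beta$.

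**Step 1: An inversion formula.** Regard $G_\beta$ as a holomorphic function of $(\zeta,\xi)$. It vanishes at $\zeta=0$, so $G_\beta=-\zeta\cdot B$, where

$$
B=-\int_0^1(\nabla_\zeta G_\beta)(\tau\zeta,\xi)\,d\tau.
$$

Let $J=\partial B/\partial\xi$, with $\zeta$ held fixed. By (16) and Cauchy's estimates,

$$
J=\Gamma_x+(\beta_2-h\beta_1)\mathbf I+O(\varepsilon)
$$

in operator norm, on the ball of radius $\rho_1/2$. We claim that, for $|\theta_4|,|\theta_5|\le\sqrt\varepsilon$,

$$
\Big(\frac m{2\pi}\Big)^m\int_\Omega e^{m(G_\beta-\theta_4W_4-\theta_5W_5)}\det J\;d\xi\,d\omega=1+o(1). \tag{18}
$$

On $\Omega$ we have $\xi=(\zeta+\bar\zeta)/2$. Put

$$
B_\tau=\frac{1-\tau}2\Gamma_x\bar\zeta+\tau(B+\theta_4x+\theta_5\zeta),\qquad J_\tau=2\frac{\partial B_\tau}{\partial\bar\zeta}=(1-\tau)\Gamma_x+\tau J.
$$

The Piola identity $\sum_k\partial_{\bar\zeta_k}(\operatorname{adj}J_\tau)_{ki}=0$ gives

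$$
\partial_\tau\big[e^{-m\zeta\cdot B_\tau}\det J_\tau\big]=2\sum_k\partial_{\bar\zeta_k}\Big[e^{-m\zeta\cdot B_\tau}\big((\operatorname{adj}J_\tau)\,\partial_\tau B_\tau\big)_k\Big].
$$

On $\partial\Omega$ we have $\operatorname{Re}\,\zeta\cdot B_\tau\ge\rho^2/(2K_1)-1$ and $\|J_\tau\|\le2K_1$. The area of $\partial\Omega$, multiplied by $(m/2\pi)^m$, is at most $m(e\rho^2)^m$. By the choice of $\rho$, the boundary flux is exponentially small. At $\tau=0$ the normalized integral is Gaussian and equals $1+o(1)$. This proves (18).

**Step 2: The Jacobian depends only on $W$.** Define $j=\frac1m\operatorname{tr}\log J$ by the power series about $2K_1\mathbf I$, so that $\det J=e^{mj}$. Changing $J$ by $\delta J$ changes $j$ by at most $Cm^{-1/2}\|\delta J\|_F$. The random part of $J$ is

$$
\mu V\Big(\int_0^1\nabla F(x+\tau h\zeta)\,d\tau\Big)^T\nabla F(t).
$$

By (2), each matrix $\nabla F(z)$ is $C'm^{-1/2}$-Lipschitz in the coefficients, in Frobenius norm. Hence $j$ is $C'/m$-Lipschitz in the coefficients on $\mathcal K$.

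By (G), a fixed deviation of $j$ from $\bar j=\mathbb E[j\,|\,\mathcal K]$ has probability at most $e^{-m^2/C'}$ for large $m$. Both $j$ and $\bar j$ are $C'$-Lipschitz in $(x,\zeta,\xi,\beta)$. A union bound over a net with $e^{C'm}$ points gives $\|j-\bar j\|=o(1)$, uniformly in $x$ and $\beta$.

The function $\bar j$ is holomorphic in $(\zeta,\xi)$, real at real arguments, and continuous in $\beta$. For fixed $\beta$, its oscillation in $(\zeta,\xi)$ is $O(\varepsilon)$. It is invariant under simultaneous orthogonal transformations of $(x,\zeta,\xi)$. By the first fundamental theorem of invariant theory, each of its homogeneous Taylor components is a real polynomial in the inner products of these vectors, and hence in $W$.

Every complex symmetric $2\times2$ matrix $\mathbf S$ equals $\mathbf C^T\mathbf C$ for some $\mathbf C$ with $\|\mathbf C\|^2=\|\mathbf S\|$ (Takagi's factorization). Apply this to the Gram matrix of the components of $\zeta,\xi$ orthogonal to $x$. It shows that every $W\in\mathbb C^5$ with $|W|\le P$ is realized by vectors whose norms are bounded in terms of $P$. For large $\rho_1$, the Taylor series therefore converges uniformly on $|W|\le P$. We obtain

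$$
\bar j=\hat j(W),
$$

where $\hat j$ is holomorphic on $|W|<P$, has oscillation $O(\varepsilon)$ there, and does not depend on $x$.

**Step 3: Choice of parameters.** For $w\in\mathbb R^5$ with $|w|\le P/2$, put $\theta=\nabla\hat j(w)$. This vector is real and $O(\varepsilon)$. Define

$$
p(x)=\Big(\frac m{2\pi}\Big)^m\int_\Omega e^{m(G_\beta+\theta_1W_1+\theta_2W_2+\theta_3W_3)}\,d\xi\,d\omega. \tag{19}
$$

Lemma 4 applies with $\Gamma=\Gamma_x\oplus\Gamma_x$ and a perturbation $U$ of norm $O(\sqrt\varepsilon)$. Denote the corresponding average by $\langle\cdot\rangle_x$, and put $\overline W=\int\langle W\rangle_x\,d\sigma(x)$. The symmetry $\omega\mapsto-\omega$ shows that $p(x)$ and $\langle W\rangle_x$ are real.

Expanding $\Lambda'$ to first order at $U=0$ and using (17),

$$
\begin{pmatrix}\overline W_1\\ \overline W_2-1\end{pmatrix}=\mathbf M\beta+O(\varepsilon)+o(1),\qquad
\mathbf M=\int\begin{pmatrix}x\cdot\Gamma_x^{-1}x&0\\ \frac{2h}m\operatorname{tr}\Gamma_x^{-2}&-\frac1m\operatorname{tr}\Gamma_x^{-2}\end{pmatrix}d\sigma(x).
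$$

Here $\|\mathbf M^{-1}\|\le C$. Hence the continuous map

$$
(\beta,w)\mapsto\big(\beta-\mathbf M^{-1}(\overline W_1,\overline W_2-1)^T,\ \overline W\big)
$$

sends $\{|\beta|\le\sqrt\varepsilon,\ |w|\le P/2\}$ into itself, w.h.p. Brouwer's theorem gives parameters with

$$
\overline W=w,\qquad w_1=0,\qquad w_2=1. \tag{20}
$$

We fix these parameters from now on.

**Step 4: The function $p$ is almost constant.** Put $Y=W-w$. Taylor's formula gives

$$
\hat j(W)=c_0+\theta\cdot W+\Upsilon,\qquad \Upsilon=\sum_{i,k}\Upsilon_{ik}Y_iY_k,\qquad \|\Upsilon_{ik}\|=O(\varepsilon),
$$

where $c_0$ is real and independent of $x$. Identity (18) becomes

$$
e^{mc_0}\,p(x)\,\big\langle e^{m(\Upsilon+j-\bar j)}\big\rangle_x=1+o(1). \tag{21}
$$

By Lemma 4, dropping $j-\bar j$ changes the average by a factor $e^{o(m)}$.

For $0\le\tau\le1$, let $\langle\cdot\rangle_\tau$ be the average for the perturbation $U+\tau\Upsilon$, and let $d(\tau)=\langle Y\rangle_\tau$. Since $d_i'=\Lambda''[Y_i,\Upsilon]$, equations (14) and (15) give

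$$
|d'(\tau)|\le C\big(|d(\tau)|+1/m\big),\qquad |\langle\Upsilon\rangle_\tau|\le C\varepsilon\big(|d(\tau)|^2+1/m\big).
$$

Also $\Lambda(U+\Upsilon)-\Lambda(U)=\int_0^1\langle\Upsilon\rangle_\tau\,d\tau$. Gronwall's inequality and (21) now yield

$$
\Big|\frac1m\log|p(x)|+c_0\Big|\le C\varepsilon\,|\langle Y\rangle_x|^2+o(1). \tag{22}
$$

The exponent in (19) and the functions $W_i$ are $C$-Lipschitz in $x$. Applying Lemma 4 with $\Gamma_x$ frozen locally shows that $x\mapsto\langle Y\rangle_x$ is $C$-Lipschitz. It has mean zero by (20).

For small $\varepsilon$, (S) and (22) give $\int|p|\,d\sigma\le e^{-mc_0+o(m)}$. They also give a set $\mathcal G$ with $\sigma(\mathcal G)\to1$ on which

$$
\langle Y\rangle_x=o(1),\qquad |p(x)|\ge e^{-o(m)}\int|p|\,d\sigma. \tag{23}
$$

**Step 5: The reproduction law.** Constants may now depend on all fixed parameters. For real $y$, define

$$
Q(y)=\int_{|\omega|\le\rho}e^{m(\Phi_\beta(y+\mathrm ih\omega,\,y)+\theta_3\omega^2)}\,d\omega. \tag{24}
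$$

This function does not involve $x$. Suppose that $y=x+h\xi$ for some unit $x$ and $|\xi|\le\rho$. By (16), $Q(y)$ is then a positive multiple of an integral $Z(U)$ from Lemma 4, with $n=m$. By symmetry, $Z(\tau U)$ is real for $0\le\tau\le1$. It never vanishes, so $Q(y)>0$.

Integrating (19) over $\omega$ gives

$$
p(x)=\Big(\frac m{2\pi}\Big)^m\int_{|\xi|\le\rho}Q(t/q)\,e(x,t)\,e^{m\chi(x\cdot t,\,t^2)}\,d\xi, \tag{25}
$$

where $\chi$ is real and Lipschitz, uniformly in $m$. Thus $p>0$, and $\langle\cdot\rangle_x$ is an ordinary expectation on functions of $\xi$.

For $x\in\mathcal G$, equations (14) and (23) give $\langle(x\cdot\xi)^2+(\xi^2-1)^2\rangle_x=o(1)$. Moreover,

$$
x\cdot t=q(1+h\,x\cdot\xi),\qquad t^2=q^2(1+2h\,x\cdot\xi+h^2\xi^2).
$$

Fix a small $\eta>0$. For $x\in\mathcal G$, at least half of (25) comes from the set

$$
\mathcal B=\{(x,t):|x\cdot t-q|\le\eta,\ |t^2-q|\le\eta\}.
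$$

Conversely, every pair in $\mathcal B$ has $\xi^2=1+O(\eta)$, and so lies in the domain of (25).

Let $\overline Q$ be the probability law on $\{|t^2-q|\le\eta\}$ with density proportional to $Q(t/q)$. Put

$$
M(x)=\int\mathbf 1_{\mathcal B}(x,t)\,e(x,t)\,d\overline Q(t).
$$

On $\mathcal B$, the function $\chi$ is constant up to $O(\eta)$. Hence there is $N_0>0$, independent of $x$, such that $M\le N_0e^{Cm\eta}p$ everywhere and $M\ge N_0e^{-Cm\eta}p$ on $\mathcal G$. By (23) and Lemma 3, after enlarging $C$,

$$
M(x)\ge e^{-Cm\eta}\int M\,d\sigma\ge e^{-m(\ell(V,\mu)+2C\eta)}\qquad(x\in\mathcal G).
$$

For $x\in\mathcal G$, draw $T$ from $P_x=\mathbf 1_{\mathcal B}\,e(x,\cdot)\,\overline Q/M(x)$. Otherwise draw it from $P_x=\overline Q$. On $\mathcal G$ we have $|x-T|^2\le V+3\eta$ and

$$
\mathsf{KL}(P_x\|\overline Q)+\frac{m\mu}2\int|F(x)-F(t)|^2\,dP_x(t)=-\log M(x).
$$

The complement of $\mathcal G$ contributes no divergence and $o(1)$ distortion. Since $I(\Theta;T)\le\int\mathsf{KL}(P_x\|\overline Q)\,d\sigma$ and $\eta$ is arbitrary, (8) follows. □

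## Appendix D: Proofs of Theorems 2 and 3

### A. From the Lagrangian to the Rate

If a minimizer $V$ in (5) makes $(V,\mu)$ attainable, then (8) and Appendix B give $L_m(\lambda,\mu)\to L(\lambda,\mu)$. Suppose this holds on a neighborhood, relative to $[0,\infty)^2$, of a maximizer in (6). We show that $R_m\to R_\kappa$.

By convex duality, $R_m(D_s,D_o)$ is the supremum over $(\lambda,\mu)$ of

$$
f_m=L_m-\frac\lambda2D_o-\frac{l\mu}{2m}D_s.
$$

On $\mathcal K$, these functions are concave and uniformly Lipschitz, so they converge uniformly near the maximizer. Quantizing $\Theta$ on a net shows that $R_m(D_s/2,D_o/2)\le C$. Hence $f_m\le C-(\lambda+\mu)/C$, and the maximizers of $f_m$ stay bounded. Concavity along segments from the limiting maximizer now gives $\sup f_m\to R_\kappa(D_s,D_o)$.

The argument is unchanged if reproductions are restricted to the form (7), or if $D_o=\infty$ and $\lambda$ is fixed at zero.

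We will also use

$$
\Xi(V):=2V\,\partial_V\Big[\ell(V,\mu)+\frac{\lambda V}2\Big]=\lambda V-1+\frac{\alpha\mu Vv'(V)}{1+\mu v(V)}. \tag{26}
$$

### B. Proof of Theorem 2

Put $V=D_o$. Define $\mu$ by $D_s=v/(1+\mu v)$, or put $\mu=0$ if $D_s\ge v$. Define $\lambda$ by $\Xi(V)=0$.

In case (a), we have $\mu v\le1/\eta$ and $\lambda V\ge1-\alpha\mu v/(1+\mu v)\ge\min(1,\alpha\eta)$. Also $c=\mu v(1+O(V))$. In case (b), we have $\mu V=O(\delta)$ and $\lambda V=1-O(\delta)$. For small $\delta$, it follows in both cases that

$$
\lambda>0,\qquad \lambda^2>\alpha\mu\kappa''(1),
$$

and that Proposition 1 applies on a neighborhood of $(V,\mu)$.

As a function of its argument $V'$, $\Xi$ is positive for $V'>1/\lambda$. For $V'\le1/\lambda$, the inequality $v(V')\ge V'v'(V')$ gives

$$
\Xi'(V')\ge\lambda-\alpha\mu\kappa''(1)/\lambda>0.
$$

Thus $V$ is the unique minimizer in (5). The expression in (6) then equals $r(D_s,D_o)$, which is at least $R_\kappa(D_s,D_o)$. So $(\lambda,\mu)$ is a maximizer and $R_\kappa=r$ at this point. Minimizers for nearby $(\lambda,\mu)$ are close to $V$, and hence attainable. Subsection A completes the proof. □

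### C. Proof of Theorem 3

Suppose that $V\le1/2$ and $\Xi(V)\le0$. By (26),

$$
\alpha\mu V\kappa'(1/2)\le1+\mu V\kappa'(1).
$$

For large $\alpha$, this gives $\mu V\le C(\kappa)/\alpha$. By Proposition 1(ii) with $K=2$, every such pair $(V,\mu)$ is attainable once $\alpha\ge\alpha_0(\kappa)$.

**Part (a).** Every minimizer in (5) satisfies $\Xi(V)\le0$. Suppose one has $V\ge1/2$. Then $\lambda\le2$, and comparison with $V=1/4$ gives

$$
\alpha\log\frac{1+\mu v(1/2)}{1+\mu v(1/4)}\le\log4.
$$

The left side increases with $\mu$. Put $M_0=2/(v(1/2)-v(1/4))$. At $\mu=M_0/\alpha$, the left side tends to $2>\log4$ as $\alpha\to\infty$. For large $\alpha$ we therefore have $\alpha\mu\le M_0$, and so

$$
L(\lambda,\mu)\le\ell(1,\mu)+\lambda/2\le R_0:=1+M_0/2.
$$

If $R_\kappa(D_s,D_o)>R_0$, then $L>R_0$ near a maximizer in (6). All minimizers there have $V<1/2$ and are attainable. Subsection A applies.

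**Part (b).** By the duality argument of Subsection A, it suffices to prove, for every $\mu\ge0$, that

$$
L_m(0,\mu)\to\min\Big\{\frac{\alpha\mu}2,\ \min_{V\le1/2}\ell(V,\mu)\Big\}. \tag{27}
$$

For fixed unit $x$, the variable $m|F(x)|^2$ is $\chi^2_l$. Hence

$$
\int\big||F|^2-\alpha\big|\,d\sigma\to0. \tag{28}
$$

The choice $T=0$ achieves the first value in (27). A minimizer over $(0,1/2]$ has $\Xi\le0$, so it is attainable and achieves the second.

For the lower bound, proceed as in Appendix B. By Lemma 2, posteriors with $V\le1/2$ contribute at least the second value, up to an error that vanishes with $\eta$. It remains to consider a posterior with $q=|t|^2<1/2$.

Put $M_1=1.3/\kappa(0.7)$. Since $\kappa_1=0$, we have $\kappa(q)\le\kappa(0.7)q^2/0.49$. The function $-q^{-2}\log(1-q)$ decreases on $(0,1/2]$ to $4\log2$. Therefore

$$
M_1\kappa(q)\le0.96\log\frac1{1-q}. \tag{29}
$$

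*Case $\alpha\mu\ge M_1$.* The difference $2\ell(1-q,\mu)-2\ell(0.3,\mu)$ increases with $\mu$. At $\mu=M_1/\alpha$, as $\alpha\to\infty$, it converges uniformly in $q$ to

$$
\Big[\log\frac1{1-q}-M_1\kappa(q)\Big]+\Big[1.3-\log\frac{10}3\Big]>0.09.
$$

For large $\alpha$, the posterior thus again contributes at least the second value in (27), up to $O(\eta)$.

*Case $\alpha\mu<M_1$.* Lemma 1 and the Schwarz lemma give $|F(t)|^2\le\frac lm\kappa(q)+C(\kappa)(1+\sqrt\alpha)q$. For large $\alpha$, (29) then implies

$$
\mu\Big|\int F\,d\nu\Big|^2=\mu|F(t)+b|^2\le\frac\mu{1-\mu}|F(t)|^2+|b|^2\le\log\frac1{1-q}+|b|^2.
$$

By Lemma 2, applied with weight zero in place of $\mu$, the right side is at most $\frac2m\mathsf{KL}(\nu\|\sigma)+O(\eta)$. Hence

$$
\frac{\mathsf{KL}(\nu\|\sigma)}m+\frac\mu2\operatorname{Var}_\nu F\ \ge\ \frac{\alpha\mu}2-\frac\mu2\int\big||F|^2-\alpha\big|\,d\nu-O(\eta).
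$$

Averaging over the posteriors, using (28), and letting $\eta\to0$ proves (27). □
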